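\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.5cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\inlaw}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The stereographic test of uniformity through two right angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

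\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the null limit theorem for the stereographic test of uniformity on the sphere, including the closed form of its weights. The weights are moments of a random walk with two right-angle steps, and one polynomial identity shows that each is a multiple of a product of two beta integrals. No hypergeometric function or limit theorem for $U$-statistics is required. The argument also gives the limit under local alternatives.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bX_1,\ldots,\bX_n$ be independent directions with a common distribution $\mathrm{P}$ on the unit sphere $\Sq\subset\mathbb{R}^{q+1}$, $q\geq2$, and let $\nu$ be the uniform probability measure on $\Sq$. To calibrate a test of $\Hcal_0:\mathrm{P}=\nu$ in large samples, one needs both the form of its null limit and the constants in it. For the Sobolev tests of \cite{Gine1975}, the limit is a weighted sum of chi-squared variables, and the weights have to be worked out for each kernel.

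\cite{FG2024} solved this problem for their \textit{stereographic test}, whose kernel is an unbounded function of the angle between two observations:
\begin{align*}
    \psi(\theta;a):=\cot(\theta/2)+a\tan(\theta/2),\quad a\in[-1,1].
\end{align*}
Their proof first expresses the weights as ${}_3F_2$ series by means of a tabulated integral. It then sums the series, in four cases, with the generalized Watson formula of \cite{Lewanowicz1997}, and finally invokes a limit theorem for degenerate $U$-statistics \citep[Theorem 4.3.1]{Koroljuk1994}. The kernel $\psi(\theta;1)=2/\sin\theta$ has a longer history in integral geometry. Up to a constant, it is the kernel of the square of the transform of \cite{Funk1913}, which averages a function over equators; see \cite{Helgason1959}, \cite{Rubin2002}, and \citet[Equation (4.11)]{Rubin2020}. In that language, the weights of even order are classical.

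This note turns that geometric fact, which we prove again, into a computation of all the weights at once. The contribution is the identity \eqref{eq:key} below: its value at one point gives the even weights and its derivative there gives the odd ones. The limit then follows by the truncation method of \cite{Gregory1977} and \citet[Section 5.5.2]{Serfling1980}, which is brief enough on the sphere to be given in full. We rely only on the central limit theorem and on three textbook facts about spherical harmonics. Section \ref{sec:motiv} relates the kernel to a random walk, and Section \ref{sec:stat} gives the statistic and its weights. Section \ref{sec:asymp} states the main theorem. Section \ref{sec:power}, on which the main theorem does not depend, treats local alternatives. The Appendix contains the proofs.

\section{Motivation}
\label{sec:motiv}

By the half-angle formulas,
\begin{align}
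    \psi(\theta;a)=\frac{(1+a)+(1-a)\cos\theta}{\sin\theta}.\label{eq:psi}
\end{align}
Write $\theta(\bx,\by):=\cos^{-1}(\bx'\by)$. If $\by$ is uniform on $\Sq$, this angle has density $A^{-1}\sin^{q-1}\theta$ on $[0,\pi]$, where $A:=\sqrt{\pi}\,\Gamma(q/2)/\Gamma((q+1)/2)$. As $|\psi(\theta;a)|\leq2/\sin\theta$, the kernel is integrable for $q\geq2$ and square-integrable for $q\geq3$. Moreover, the denominator of \eqref{eq:psi} turns $\sin^{q-1}\theta$ into $\sin^{q-2}\theta$, the angular weight of a sphere of one dimension less. We therefore introduce the beta integrals
\begin{align*}
    B_j:=\int_0^\pi\cos^{2j}\theta\,\sin^{q-2}\theta\,\rd\theta=\frac{\Gamma(j+1/2)\,\Gamma((q-1)/2)}{\Gamma(j+q/2)},\quad j\geq0,
\end{align*}
and note that $AB_0=2\pi/(q-1)$.

The lower-dimensional sphere can be placed inside $\Sq$. Start at $\be_1=(1,0,\ldots,0)'$ and take two random steps of length $\pi/2$:
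\begin{align*}
    \bZ\sim\mathrm{Unif}(\Sq\cap\be_1^\perp),\qquad \bW\,|\,\bZ\sim\mathrm{Unif}(\Sq\cap\bZ^\perp).
\end{align*}
For every value of $\bZ$, the $(q-1)$-sphere $\Sq\cap\bZ^\perp$ passes through $\be_1$. Hence $\theta(\be_1,\bW)$ has density $B_0^{-1}\sin^{q-2}\theta$. Both $\nu$ and the law of $\bW$ are invariant under the rotations that fix $\be_1$, and a measure with this invariance is determined by its angular marginal. Comparing the two angular densities gives, for every continuous $g$,
\begin{align}
    \int_{\Sq}\frac{g(\by)}{\sin\theta(\be_1,\by)}\,\rd\nu(\by)=\frac{B_0}{A}\,\E[g(\bW)]=\frac{q-1}{2\pi}B_0^2\,\E[g(\bW)].\label{eq:walk}
\end{align}
Thus, integrating a polynomial against the singular kernel $\psi$ amounts to taking moments of $\bW$.

\section{Test statistic}
\label{sec:stat}

A spherical harmonic of degree $k$ is the restriction to $\Sq$ of a harmonic homogeneous polynomial of degree $k$. These functions form a space of dimension $d_k:=\binom{k+q}{q}-\binom{k+q-2}{q}$. Let the vector $\bg_k:\Sq\to\mathbb{R}^{d_k}$ list an orthonormal basis of it in $L^2(\nu)$, with $\bg_0=1$. Let $P_k$ be the Gegenbauer polynomial $C_k^{(q-1)/2}$ scaled so that $P_k(1)=1$. We use the following facts \citep[Chapters 1 and 2]{DaiXu2013}:
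\begin{itemize}
    \item \textit{Completeness.} The entries of $\bg_0,\bg_1,\ldots$ form an orthonormal basis of $L^2(\nu)$.
    \item \textit{Addition formula.} $\bg_k(\bx)'\bg_k(\by)=d_kP_k(\bx'\by)$. In particular, $\|\bg_k(\bx)\|^2=d_k$.
    \item \textit{Funk--Hecke formula.} If $\phi(\theta(\be_1,\cdot))\in L^1(\nu)$, then, for every $\bx\in\Sq$ and every real or complex spherical harmonic $g$ of degree $k$,
    \begin{align}
        \int_{\Sq}\phi(\theta(\bx,\by))\,g(\by)\,\rd\nu(\by)=w_k\,g(\bx),\label{eq:FH}
    \end{align}
    where $w_k:=\int_{\Sq}\phi(\theta(\be_1,\by))P_k(y_1)\,\rd\nu(\by)$.
\end{itemize}

From now on $\phi=\psi(\cdot;a)$. Then $w_k$ and $d_k$ are the constants denoted by $w_{k,q}$ and $d_{k,q}$ in \cite{FG2024}, and $w_0$ is the null mean of the kernel. Set
\begin{align*}
    h(\bx,\by):=\psi(\theta(\bx,\by);a)-w_0,\qquad h_K(\bx,\by):=\sum_{k=1}^Kw_k\,\bg_k(\bx)'\bg_k(\by).
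\end{align*}
By the addition formula, $h_K$ is the Gegenbauer series of $h$ cut at degree $K$. The stereographic statistic and its truncation are
\begin{align*}
    T_n(a):=\frac2n\sum_{1\leq i<j\leq n}h(\bX_i,\bX_j),\qquad T_{n,K}(a):=\frac2n\sum_{1\leq i<j\leq n}h_K(\bX_i,\bX_j).
\end{align*}

\begin{proposition}\label{prp:weights}
For all $q\geq2$, $a\in[-1,1]$, and $k\geq0$,
\begin{align}
    w_k=\big(1+(-1)^ka\big)\,\frac{q-1}{2\pi}\,B_{\lfloor k/2\rfloor}B_{\lceil k/2\rceil}.\label{eq:weights}
\end{align}
\end{proposition}

The coefficient of $C_k^{(q-1)/2}$ in the expansion of $\psi(\cdot;a)$ is $b_k=(1+2k/(q-1))w_k$. Since $B_{j+1}/B_j=(2j+1)/(2j+q)$, formula \eqref{eq:weights} reads
\begin{align*}
    b_{2j}=\frac{B_j^2}{2\pi}(4j+q-1)(1+a),\qquad b_{2j+1}=\frac{B_j^2}{2\pi}\,\frac{(2j+1)(4j+q+1)}{2j+q}(1-a),
\end{align*}
which is Proposition 1 in \cite{FG2024}, with $\alpha_{j,q}=B_j^2/(2\pi)$ in their notation.

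\section{Null asymptotic distribution}
\label{sec:asymp}

The main result is Theorem 1 in \cite{FG2024}. We state it together with its truncated form, which also covers $q=2$. Weak convergence as $n\to\infty$ is denoted by $\inlaw$.

\begin{theorem}\label{thm:null}
Assume $\Hcal_0$ and let $a\in[-1,1]$. Let $w_k$ be given by \eqref{eq:weights} and let $Y_k\sim\chi^2_{d_k}$, $k\geq1$, be independent. If $q\geq3$, then
\begin{align*}
    T_n(a)\inlaw L:=\sum_{k=1}^\infty w_k(Y_k-d_k),
\end{align*}
where the series converges in mean square. If $q\geq2$ and $K\geq1$, then $T_{n,K}(a)\inlaw L_K:=\sum_{k=1}^Kw_k(Y_k-d_k)$.
\end{theorem}

\section{Power against local alternatives}
\label{sec:power}

Fix $\bmu\in\Sq$, $\tau\in\mathbb{R}$, and a measurable $f:\mathbb{R}\to[0,\infty)$ with $f(0)=1$. By \eqref{eq:weights}, the first positive degree with a nonzero weight is $v=1$ if $a<1$ and $v=2$ if $a=1$. Consider the alternatives under which $\bX_1,\ldots,\bX_n$ are independent, with $\nu$-density
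\begin{align}
    p_n(\bx)\propto f\big(n^{-1/(2v)}\tau\,\bmu'\bx\big).\label{eq:alt}
\end{align}
We write $T_{n,\infty}(a):=T_n(a)$.

\begin{theorem}\label{thm:power}
Let $a\in[-1,1]$ and let $f$ have $v$ derivatives at zero. Suppose that $q\geq2$ and $v\leq K<\infty$, or that $q\geq3$ and $K=\infty$. Then, under \eqref{eq:alt}, $T_{n,K}(a)$ has the limit given in Theorem \ref{thm:null}, except that $Y_v$ is noncentral $\chi^2_{d_v}(\xi)$, with
\begin{align*}
    \xi:=d_v\,f^{(v)}(0)^2\,\tau^{2v}\prod_{\ell=0}^{v-1}(2\ell+q+1)^{-2}.
\end{align*}
\end{theorem}

For finite $K$, this is Theorem 2 in \cite{FG2024}, who deduce it from the general theory of \cite{GPV2025} and conjecture the limit for $K=\infty$. We claim no priority for the latter case: contiguous alternatives go back to \cite{Gregory1977}, and \cite{FGV2025} announce local limits for a class of spherical $U$-statistics with square-integrable kernels.

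\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prp:weights}]
The polynomial $(y_1+\ri y_2)^k$ is harmonic and equals $1$ at $\be_1$. Inserting it in \eqref{eq:FH} with $\bx=\be_1$, a standard way of reading off such eigenvalues, and using \eqref{eq:psi} and \eqref{eq:walk}, we get
\begin{align}
    w_k=\frac{q-1}{2\pi}B_0^2\,\Big\{(1+a)\,\E\big[(W_1+\ri W_2)^k\big]+(1-a)\,\E\big[W_1(W_1+\ri W_2)^k\big]\Big\}.\label{eq:moments}
\end{align}
Since $\bW$ and $-\bW$ have the same law, only the first expectation remains for even $k$, and only the second for odd $k$.

A coordinate of a uniform point of $\mathbb{S}^{q-1}$ has $2j$th moment $r_j:=B_j/B_0$. In particular, $\E[Z_2^{2j}]=r_j$. For real $s$ and $t$, the projection of $(s,t,0,\ldots,0)'$ on $\bZ^\perp$ has squared length $s^2+t^2-t^2Z_2^2$, because $Z_1=0$. Therefore
\begin{align*}
    \E\big[(sW_1+tW_2)^{2j}\,\big|\,\bZ\big]=r_j\,(s^2+t^2-t^2Z_2^2)^j.
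\end{align*}
Both sides are polynomials in $(s,t)$, so we may put $t=\ri$. Averaging over $\bZ$,
\begin{align}
    \E\big[(sW_1+\ri W_2)^{2j}\big]=r_j\,\E\big[(s^2-1+Z_2^2)^j\big].\label{eq:key}
\end{align}
The value of \eqref{eq:key} at $s=1$ and, for $j\geq1$, its derivative at $s=1$ divided by $2j$ are
\begin{align*}
    \E\big[(W_1+\ri W_2)^{2j}\big]=r_j^2\quad\text{and}\quad\E\big[W_1(W_1+\ri W_2)^{2j-1}\big]=r_jr_{j-1}.
\end{align*}
Substitution in \eqref{eq:moments} gives \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Since $\|\bg_k(\bx)\|^2=d_k$, expanding the squares shows that
\begin{align}
    T_{n,K}(a)=\sum_{k=1}^Kw_k\bigg(\Big\|\frac{1}{\sqrt n}\sum_{i=1}^n\bg_k(\bX_i)\Big\|^2-d_k\bigg).\label{eq:squares}
\end{align}
The entries of $\bg_1(\bX_1),\ldots,\bg_K(\bX_1)$ are centered and orthonormal, so $T_{n,K}(a)\inlaw L_K$ by the central limit theorem.

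Let $q\geq3$, so that $h\in L^2(\nu\otimes\nu)$. Products of two basis harmonics form an orthonormal basis of this space, and by \eqref{eq:FH} the expansion of $h$ in it is $\sum_{k\geq1}w_k\,\bg_k(\bx)'\bg_k(\by)$. Hence $R:=h-h_K$ has squared norm $\varepsilon_K^2:=\sum_{k>K}d_kw_k^2$, which tends to zero as $K\to\infty$. As $\mathrm{Var}[Y_k]=2d_k$, the series $L$ converges in mean square and $\E[(L-L_K)^2]=2\varepsilon_K^2$.

The kernel $R$ integrates to zero in each argument. The variables $R_{ij}:=R(\bX_i,\bX_j)$, $i<j$, are thus orthogonal: in a product of two different ones, integrate first over an observation that occurs only once. Consequently,
\begin{align*}
    \E\big[(T_n(a)-T_{n,K}(a))^2\big]=\frac{4}{n^2}\binom n2\varepsilon_K^2\leq2\varepsilon_K^2.
\end{align*}
For every bounded $1$-Lipschitz function $F$, the two mean-square bounds and $T_{n,K}(a)\inlaw L_K$ give
\begin{align}
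    \limsup_{n\to\infty}\big|\E[F(T_n(a))]-\E[F(L)]\big|\leq2\sqrt2\,\varepsilon_K.\label{eq:close}
\end{align}
Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $\|\cdot\|_2$ be the norm of $L^2(\nu)$ and let $\Pi$ be the orthogonal projection that removes the harmonics of degree less than $v$. As $v\leq2$, these span exactly the polynomials of degree less than $v$. By Taylor's formula for $f$, with remainder $o(n^{-1/2})$ uniformly on $\Sq$, we have $p_n\to1$ uniformly and
\begin{align*}
    \delta_n:=\sqrt n\,\Pi p_n\to\delta:=\frac{f^{(v)}(0)\tau^v}{v!}\,\Pi\big[(\bmu'\bx)^v\big]\quad\text{in }L^2(\nu).
\end{align*}
Here $\Pi[(\bmu'\bx)^v]$ is $\bmu'\bx$ if $v=1$ and $(\bmu'\bx)^2-1/(q+1)$ if $v=2$. It is a harmonic of degree $v$, with squared norm $1/(q+1)$ and $2q/\{(q+1)^2(q+3)\}$, respectively. Since $d_1=q+1$ and $d_2=q(q+3)/2$, it follows that $\|\delta\|_2^2=\xi$.

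Fix a finite $K\geq v$ and let $\bG:=(\bg_v',\ldots,\bg_K')'$. The vector $\bG(\bX_1)$ is bounded, its covariance matrix tends to the identity, and $\sqrt n\,\E[\bG(\bX_1)]=\int\bG\delta_n\,\rd\nu\to\int\bG\delta\,\rd\nu$. This last vector vanishes outside the block of degree $v$ and has squared length $\xi$. As $w_1=0$ when $v=2$, Lindeberg's central limit theorem and \eqref{eq:squares} prove the claim for finite $K$.

Now let $q\geq3$, and keep $R$, $R_{ij}$, and $\varepsilon_K$ from the previous proof. Since $R$ involves only degrees above $K$, integrating it against $p_n$ in either argument is the same as integrating it against $\delta_n/\sqrt n$. Take $n$ so large that $p_n\leq2$. By the Cauchy--Schwarz inequality,
\begin{align*}
    \E[R_{12}^2]\leq4\varepsilon_K^2,\qquad 0\leq n\,\E[R_{12}R_{13}]\leq2\varepsilon_K^2\|\delta_n\|_2^2,\qquad n\,|\E[R_{12}]|\leq\varepsilon_K\|\delta_n\|_2^2.
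\end{align*}
Grouping the products $R_{ij}R_{i'j'}$ by their number of common indices,
\begin{align*}
    \E\big[(T_n(a)-T_{n,K}(a))^2\big]&\leq2\,\E[R_{12}^2]+4n\,\E[R_{12}R_{13}]+n^2(\E[R_{12}])^2\\
    &\leq\big(8+8\|\delta_n\|_2^2+\|\delta_n\|_2^4\big)\varepsilon_K^2.
\end{align*}
Because $\|\delta_n\|_2^2\to\xi$ and $L-L_K$ does not involve $Y_v$, the bound \eqref{eq:close} holds for the noncentral limit, with $2\sqrt2$ replaced by a constant that depends only on $\xi$. Letting $K\to\infty$ proves the remaining case.
\end{proof}

\end{document}
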